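\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\tZ}{\widetilde{Z}}
\newcommand{\dtv}{d_{\operatorname{TV}}}
\newcommand{\dH}{d_{\mathcal{H}}}
\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\EO}{\operatorname{EO}_k}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\Sep}{\operatorname{Sep}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\title{Kernel-based Equalized Odds beyond the RKHS Ball:\\ An Accuracy-Fairness Trade-off for Every Downstream Predictor}
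\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni and Huo quantified the trade-off between demographic parity, equalized odds and accuracy through the maximum mean discrepancy (MMD). Their theorem assumes that the downstream predictor comes from a ball in a reproducing kernel Hilbert space, and a single threshold can violate its guarantees.
We remove this assumption. For every bounded kernel that is the square of a kernel, including the Gaussian and Laplacian kernels, we construct a data-independent randomization of the representation after which the trade-off holds for \emph{all measurable predictors}, in terms of the same statistics.
No predictor has a fairness gap above $2/\sqrt{\pi}\approx1.13$ times the worst gap in the ball, and each predictor in the ball can be reproduced with $2\sqrt2/\pi\approx0.90$ of its advantage over guessing.
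These constants do not depend on the dimension, the bandwidth or the distribution, and they are optimal for this class of kernels.
Their ratio can be brought to $1+\eta$ while keeping a fraction of order $\sqrt\eta$ of the advantage, which is the optimal order. Ratio one is possible exactly when the Gaussian process of the kernel is bounded.
We also extend the trade-off to arbitrary targets and sensitive attributes, and give finite-sample certificates.
\end{abstract}

\section{Introduction}
An organization that shares data seldom controls the models later trained on it. Let $X$ be an input, $S\in\{0,1\}$ a sensitive attribute and $Y\in\{0,1\}$ a target. In fair representation learning (FRL), the organization shares only $Z=f(X)\in\cZ$. A downstream user then chooses $h:\cZ\to[0,1]$ and predicts $\widehat Y\sim\operatorname{Bernoulli}(h(Z))$.

{\bf Fairness and Accuracy}.
Assume that all four values of $(S,Y)$ have positive probability. We evaluate a predictor in three ways.
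\begin{itemize}
\item {\bf Independence} is measured by the demographic parity (DP) gap
\[\DP(h):=|\Pr(\widehat Y=1\mid S=0)-\Pr(\widehat Y=1\mid S=1)|.\]
\item {\bf Separation}, or equalized odds (EO, \cite{hardt}), is measured by the two gaps
\[\Sep_y(h):=|\Pr(\widehat Y=1\mid Y=y,S=0)-\Pr(\widehat Y=1\mid Y=y,S=1)|.\]
\item {\bf Accuracy} in group $s$ is measured by the advantage
\[\Adv_s(h):=\Pr(\widehat Y=1\mid Y=1,S=s)-\Pr(\widehat Y=1\mid Y=0,S=s),\]
so that the balanced accuracy is $(1+\Adv_s(h))/2$.
\end{itemize}
The supremum of each quantity over all $h$ is a total variation distance (TVD), written $\dtv$. A TVD cannot be estimated at a distribution-free rate, and this motivates the use of kernels.

{\bf The Kernel Trade-off}.
Let $k$ be a kernel with $\sup_z k(z,z)\le\nu$, reproducing kernel Hilbert space (RKHS) $\Hk$ and MMD $\gamma_k$. Write $Z_s$ and $Z_s^y$ for the laws of $Z$ given $S=s$ and given $(S,Y)=(s,y)$. With $p_{y|s}:=\Pr(Y=y\mid S=s)$, put
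\[
\EO:=\gamma_k\big(p_{0|0}Z_0^0+p_{1|0}Z_0^1,\ p_{0|0}Z_1^0+p_{1|0}Z_1^1\big),\qquad
\Delta:=|p_{0|0}-p_{0|1}|,\qquad \beta:=\gamma_k(Z_1^0,Z_1^1).
\]
For the class $\cH:=\{(1+h_k)/2:\|h_k\|_{\Hk}\le\nu^{-1/2}\}$, the main theorem of Ni and Huo \cite[Theorem 2.5]{nihuo} states that
\begin{equation}\label{eq:source}
\sup_{h\in\cH}\DP(h)=\frac{\gamma_k(Z_0,Z_1)}{2\sqrt\nu}\ \ge\ \frac{|\Delta\beta-\EO|}{2\sqrt\nu},
\end{equation}
and that the supremum equals $\EO/(2\sqrt\nu)$ when $Y\Perp S$. Thus $\EO$ certifies parity for unbiased data. For biased data, small values of $\gamma_k(Z_0,Z_1)$ and $\EO$ force a small advantage.

{\bf Cost of Restricting the Predictor}.
Both conclusions fail outside $\cH$. Take the Gaussian kernel on $\RR$ and let $\epsilon\to0$. If $Y\Perp S$ and $Z=\epsilon S$, then $\EO\to0$, while a threshold has DP gap one. If $\Delta>0$ and $Z=\epsilon Y$, then $\EO=0$ and $\gamma_k(Z_0,Z_1)\to0$, while a threshold predicts perfectly. Ni and Huo name the restriction to $\cH$ as a limitation of their work. Our aim is to remove it.

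\subsection{Main Contribution: A Trade-off for Every Predictor}
We let the organization share a randomized version $\tZ$ of $Z$, which we call a \emph{release}. The randomization depends only on the kernel. It uses neither $S$, nor $Y$, nor the data distribution.

{\bf Technical Overview of the Release}.
Suppose $k(z,z')=\nu\langle\psi(z),\psi(z')\rangle^2$ with unit vectors $\psi(z)$. The Gaussian and Laplacian kernels have this form. We draw a standard Gaussian vector and resample its component along $\psi(Z)$ from the density $t^2e^{-t^2/2}/\sqrt{2\pi}$. The result is $\tZ$. If $W$ denotes this channel, then for all distributions $P,Q$ on $\cZ$ (Theorem \ref{thm:transfer}),
\begin{equation}\label{eq:intro}
\frac{2\sqrt2}{\pi}\cdot\frac{\gamma_k(P,Q)}{2\sqrt\nu}\ \le\ \dtv(PW,QW)\ \le\ \frac{2}{\sqrt\pi}\cdot\frac{\gamma_k(P,Q)}{2\sqrt\nu}.
\end{equation}
The upper bound limits the unfairness of every user. The lower bound preserves the signal of every task, including tasks unknown at the time of release.

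{\bf Fairness Trade-offs without a Feasible Set}.
Take $\nu=1/4$ for simplicity. With $h$ ranging over \emph{all} measurable predictors on $\tZ$, we obtain (Theorem \ref{thm:main})
\begin{gather*}
0.90\,|\Delta\beta-\EO|\ \le\ \sup_h\DP(h)\ \le\ 1.13\,(\Delta\beta+\EO),\\
\Delta\sup_h\Adv_1(h)\ \le\ 1.13\,\big(\gamma_k(Z_0,Z_1)+\EO\big).
\end{gather*}
The statistics are still those of $Z$, so the training objective of \cite{nihuo} needs no change. Theorem \ref{thm:general} extends the trade-off to multiclass and continuous $Y$ and $S$, both for $Z$ and for $\tZ$.

{\bf Optimality}.
Over the class of square kernels, no channel has a larger lower constant in \eqref{eq:intro} together with a finite upper constant. No channel with the same lower constant has a smaller upper one. We also determine how close the two constants can be, and for which kernels they can coincide (Theorems \ref{thm:optimal} and \ref{thm:exact}).

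\subsection{Related Works: Kernel Guarantees and Universal Guarantees}
The closest later work on \eqref{eq:source} is by Smola and Smola \cite{smola}. They prove $\Delta\,\gamma_k(Z_s^0,Z_s^1)\le\gamma_k(Z_0,Z_1)+\max_y\gamma_k(Z_0^y,Z_1^y)$ and show that this bound is attained. Their attributes are binary and their signal is an RKHS norm, so the second example above applies to their bound too. Relations between fairness criteria that are stated in TVD \cite{zhao,shen} cover all predictors, but inherit the difficulty of estimating TVD.

Finite-sample certificates for all predictors are known for special encoders. Gitiaux and Rangwala \cite{gitiaux} randomize the representation for this purpose, and we follow them in that. They add $\mathcal N(0,\sigma^2I)$ noise to a representation of norm at most $R$ and certify parity up to $O(e^{R^2/2\sigma^2}n^{-1/2})$. FARE \cite{fare} uses encoders with finitely many values. Neither method makes TVD comparable to the Gaussian or Laplacian MMD of the original representation.

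Our construction borrows from quantum information. There, the uniform measurement is known to turn the Hilbert--Schmidt distance between states into a TVD, up to constants \cite{sen,ambainis,mww}. The Hilbert--Schmidt distance between kernel covariance operators is in turn the MMD of the squared kernel; see, e.g., \cite{bach}. Our basic release is a real, infinite-dimensional form of that measurement, applied to these operators. Our impossibility proofs use averaging as in \cite{mww} and the zonoid viewpoint of \cite{aubrun}. What we contribute is the resulting trade-off for all predictors and the determination of the best possible releases.

\subsection{Necessity of a Non-additive Randomization in FRL}
Two simpler approaches fail for the Gaussian and Laplacian kernels on $\RR^d$, whatever constants are allowed in \eqref{eq:intro}.

{\bf Deterministic Post-processing}.
The TVD between two point masses is zero or one. Since $\gamma_k(\delta_z,\delta_{z'})\to0$ as $z'\to z$, a deterministic map obeying the upper bound is locally constant. It is therefore constant and carries no signal.

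{\bf Additive Noise}.
Suppose the noise has mass at least $3/4$ in the ball of radius $r$. Let $P$ and $Q$ be uniform on disjoint sets of $n$ points, with all mutual distances above $2r$. After the noise is added, the TVD is at least $1/2$. However, $\gamma_k^2(P,Q)\to2k(0,0)/n$ as the points move apart. Since $n$ is arbitrary, the upper bound fails.

\section{Main Theoretical Results}
Section \ref{sec:def} defines the release, and Section \ref{sec:tradeoff} derives the trade-offs. Section \ref{sec:opt} compares the release with all other channels. Section \ref{sec:impl} treats implementation and estimation. Throughout, $\cZ$ is a standard Borel space, and kernels are measurable with separable RKHS. We abbreviate
\[
\dH(P,Q):=\sup_{h\in\cH}\Big|\int h\,d(P-Q)\Big|=\frac{\gamma_k(P,Q)}{2\sqrt\nu}.
\]

\subsection{Kernel-based Release}\label{sec:def}
\begin{assumption}[Square Kernel]\label{as:square}
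We have $\sup_zk(z,z)\le\nu$ and $k=\kappa^2$ for a real positive semidefinite kernel $\kappa$.
\end{assumption}
Examples on $\RR^d$ are $\exp(-\|z-z'\|^p/\ell)$ with $0<p\le2$ and $(1+\|z-z'\|^2/\ell)^{-p}$ with $p>0$. Both families are closed under square roots.

Let $(e_j)$ be an orthonormal basis of the RKHS of $\kappa$, and set $\psi(z):=\nu^{-1/4}(e_j(z))_j\in\ell^2$. Then $\|\psi(z)\|\le1$ and $k(z,z')=\nu\langle\psi(z),\psi(z')\rangle^2$. For a sequence $g$ and $u\in\ell^2$, write $\langle g,u\rangle:=\sum_jg_ju_j$, with value zero if the series diverges. For fixed $u$ and i.i.d.\ standard normal $g_j$, the series converges almost surely.

\begin{definition}[Release of Order $N$]\label{def:release}
Let $N\ge1$, and let $\Lambda$ be the law of $N$ independent standard Gaussian sequences $\mathbf g=(g_1,\dots,g_N)$. Define $W_N(z,\cdot)$ as the probability measure with $\Lambda$-density
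\[
w(z,\mathbf g):=1-\|\psi(z)\|^2+\frac1N\sum_{i=1}^N\langle g_i,\psi(z)\rangle^2.
\]
The release $\tZ$ is drawn from $W_N(Z,\cdot)$, independently of $(X,Y,S)$ given $Z$.
\end{definition}
The function $w$ is jointly measurable and nonnegative, and $\int w(z,\cdot)\,d\Lambda=1$. Hence $W_N$ is a Markov kernel. Its constants will be
\[
a_N:=\sqrt{\frac2\pi}\,\frac{\Gamma((N+1)/2)}{\Gamma(N/2+1)},\qquad b_N:=\frac{2}{\sqrt{\pi N}}.
\]
In particular, $a_1=2\sqrt2/\pi$ and $b_1=2/\sqrt\pi$.

\subsection{Accuracy-Fairness Trade-off}\label{sec:tradeoff}
We first show that an unrestricted user of $\tZ$ has nearly the same power as a user of $Z$ confined to $\cH$.

\begin{theorem}[MMD as a TVD]\label{thm:transfer}
Under Assumption \ref{as:square}, for every $N\ge1$ and all distributions $P,Q$ on $\cZ$,
\begin{equation}\label{eq:transfer}
a_N\,\dH(P,Q)\le\dtv(PW_N,QW_N)\le b_N\,\dH(P,Q).
\end{equation}
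The constants satisfy $b_N/a_N\le\sqrt{1+1/N}\le1+\pi a_N^2/4$. Moreover:
\begin{enumerate}
\item For each $h\in\cH$ there are a measurable predictor $\tilde h$ with values in $[0,1]$ and a constant $c$ such that $\EE[\tilde h(\tZ)\mid Z=z]=a_Nh(z)+c$ for all $z$.
\item For each measurable predictor $\tilde h$ with values in $[0,1]$ there are $h\in\cH$ and a constant $c$ such that $\EE[\tilde h(\tZ)\mid Z=z]=b_Nh(z)+c$ for all $z$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:transfer}.

Additive constants cancel in $\DP$, $\Sep_y$ and $\Adv_s$. The predictor in item 1 therefore has exactly $a_N$ times the gaps and advantages of $h$, under every data distribution. We can now state the counterpart of \eqref{eq:source}.

\begin{theorem}[Independence and EO for Every Predictor]\label{thm:main}
Let Assumption \ref{as:square} hold, and let $\tZ$ be the release of order $N$. Let $h$ range over all measurable $[0,1]$-valued functions of $\tZ$. Then
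\begin{equation}\label{eq:main1}
a_N\frac{\gamma_k(Z_0,Z_1)}{2\sqrt\nu}\le\sup_h\DP(h)\le b_N\frac{\gamma_k(Z_0,Z_1)}{2\sqrt\nu}.
\end{equation}
The same bounds hold for $\sup_h\Sep_y(h)$ with $\gamma_k(Z_0^y,Z_1^y)$, and for $\sup_h\Adv_s(h)$ with $\gamma_k(Z_s^0,Z_s^1)$. If $Y\Perp S$, then
\begin{equation}\label{eq:main2}
a_N\frac{\EO}{2\sqrt\nu}\le\sup_h\DP(h)\le b_N\frac{\EO}{2\sqrt\nu}.
\end{equation}
For arbitrary base rates,
\begin{gather}
a_N\frac{|\Delta\beta-\EO|}{2\sqrt\nu}\le\sup_h\DP(h)\le b_N\frac{\Delta\beta+\EO}{2\sqrt\nu},\label{eq:main3}\\
\Delta\sup_h\Adv_1(h)\le b_N\frac{\gamma_k(Z_0,Z_1)+\EO}{2\sqrt\nu}.\label{eq:main4}
\end{gather}
\end{theorem}
The proof is in Appendix \ref{app:main}.

After division by $b_N$, the bounds \eqref{eq:main1} and \eqref{eq:main2} and the lower bound in \eqref{eq:main3} converge as $N\to\infty$ to the three relations of \cite[Theorem 2.5]{nihuo}. Inequality \eqref{eq:main4} applies even to the Bayes predictor on $\tZ$. We bound $\Sep_y$ through the class-conditional MMDs because the two classes can cancel in $\EO$. For independent fair bits $Y,S$ and $Z=Y\oplus S$, for instance, $\EO=0$ although separation fails.

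Next, let $Y$ and $S$ take values in arbitrary standard Borel spaces, with $Y$ not almost surely constant. We measure dependence on $S$, violation of separation and signal by
\[
\mathsf D^2:=\EE\,\dH^2(P_{Z|S},P_Z),\qquad
\mathsf E^2:=\EE\,\dH^2(P_{Z|S,Y},P_{Z|Y}),\qquad
\mathsf B^2:=\EE\,\dH^2(P_{Z|Y},P_Z).
\]
Define $\widetilde{\mathsf D},\widetilde{\mathsf E},\widetilde{\mathsf B}$ in the same way with $\tZ$ and $\dtv$. Let $\sigma$ and $\rho$ be the infimum and supremum of $\|\EE[u(Y)\mid S]\|_{L^2}$ over real $u(Y)$ of mean zero and variance one. For binary attributes, both equal $|\operatorname{Corr}(Y,S)|$.

\begin{theorem}[Arbitrary Attributes]\label{thm:general}
For every bounded kernel,
\begin{equation}\label{eq:general}
\sigma\mathsf B-\sqrt{1-\sigma^2}\,\mathsf E\ \le\ \mathsf D\ \le\ \rho\mathsf B+\mathsf E.
\end{equation}
Suppose $k$ is not constant, $(Y,S)$ takes finitely many values, and $\sigma<1$. Then for each $t\in[0,\sigma/\sqrt{1-\sigma^2}]$, some conditional law of $Z$ given $(Y,S)$ attains the lower bound with $\mathsf B>0$ and $\mathsf E=t\mathsf B$.

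Under Assumption \ref{as:square}, for arbitrary $(Y,S)$, each of $\widetilde{\mathsf D},\widetilde{\mathsf E},\widetilde{\mathsf B}$ lies between $a_N$ and $b_N$ times its kernel counterpart. In particular,
\[
\widetilde{\mathsf D}+\sqrt{1-\sigma^2}\,\widetilde{\mathsf E}\ \ge\ \frac{a_N}{b_N}\,\sigma\widetilde{\mathsf B}.
\]
\end{theorem}
The proof is in Appendix \ref{app:general}. It uses the angle argument of Landau and Pollak \cite{landau}. The quantity $\sigma^2$ is the smallest principal inertia component, whose role in privacy-utility trade-offs is studied in \cite{calmon}.

\subsection{Optimality among All Releases}\label{sec:opt}
\begin{definition}
Let $0<a\le b<\infty$. An \emph{$(a,b)$-release} for $k$ is a Markov kernel $W$ from $\cZ$ to any measurable space such that $a\,\dH(P,Q)\le\dtv(PW,QW)\le b\,\dH(P,Q)$ for all $P,Q$.
\end{definition}

\begin{theorem}[Optimal Constants]\label{thm:optimal}
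Let $\cZ$ be the closed unit ball of $\ell^2$, and let $\nu=1$.
\begin{enumerate}
\item For the square kernel $k(z,z')=\langle z,z'\rangle^2$, every $(a,b)$-release satisfies
\[
a\le\frac{2\sqrt2}{\pi}\qquad\text{and}\qquad\frac ba\ge1+\frac{\pi a^2}{192}.
\]
If $a=2\sqrt2/\pi$, then $b\ge2/\sqrt\pi$.
\item For $k(z,z')=\langle z,z'\rangle$, there is no $(a,b)$-release for any $a,b$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:optimal}.

Item 1 shows that $W_1$ has the best constants available under Assumption \ref{as:square}. It also shows that the order $b/a-1=O(a^2)$ achieved by $W_N$ is optimal. Item 2 shows that boundedness of the kernel alone is insufficient.

It remains to ask when the identity in \eqref{eq:source} can hold exactly, up to a scale factor. Let $G$ be the centered Gaussian process with covariance $k/\nu$, and define its Gaussian complexity by
\[
\mathcal G_k:=\sup_{T\subset\cZ\text{ finite}}\EE\max_{z\in T}G(z).
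\]

\begin{theorem}[Exact Identity]\label{thm:exact}
Let $k$ be any nonconstant kernel with $\sup_zk(z,z)\le\nu$. An $(a,a)$-release exists for some $a>0$ if and only if $\mathcal G_k<\infty$. In that case $a=\sqrt{2/\pi}/\mathcal G_k$ is attainable, and every attainable $a$ satisfies $a(\mathcal G_k-2)\le\sqrt{2/\pi}$.
\end{theorem}
The proof is in Appendix \ref{app:exact}.

For the Gaussian and Laplacian kernels on $\RR^d$, the values of $G$ at widely separated points are asymptotically independent, so $\mathcal G_k=\infty$. For these kernels, the infimum of $b/a$ equals one and is not attained.

\subsection{Implementation with Convergence Guarantees}\label{sec:impl}
If $\psi(z)$ is a unit vector in a finite-dimensional space, the release of order one is
\[
\tZ=g+\big(t-\langle g,\psi(Z)\rangle\big)\psi(Z).
\]
Here $g$ is standard Gaussian, and $t$ is an independent $\chi_3$ variable with a uniform random sign. For order $N$, we apply this step to one of $N$ independent Gaussian vectors, chosen uniformly, and do not reveal the choice. Random Fourier features \cite{rahimi} reduce the translation-invariant examples to this case.

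\begin{proposition}[Finite-dimensional Release]\label{prop:features}
Let $k=\kappa^2$ with $\kappa(z,z')=\EE\cos\langle\omega,z-z'\rangle$. Draw $m\ge2$ independent copies $\omega_j$ of $\omega$, and set
\[
\psi_m(z):=m^{-1/2}\big(\cos\langle\omega_j,z\rangle,\sin\langle\omega_j,z\rangle\big)_{j\le m},\qquad k_m(z,z'):=\langle\psi_m(z),\psi_m(z')\rangle^2.
\]
Then $k_m$ satisfies Assumption \ref{as:square} with $\nu=1$, and $\EE(\gamma_{k_m}(P,Q)-\gamma_k(P,Q))^2\le24/m$ for all $P,Q$.
\end{proposition}
Theorem \ref{thm:main} thus applies exactly to $k_m$, with a release in $\RR^{2mN}$. Finally, the unrestricted gaps can be certified from both sides with $O(n^2)$ kernel evaluations.

\begin{corollary}[Certificates for Every Predictor]\label{cor:cert}
Under Assumption \ref{as:square}, let $\widehat P,\widehat Q$ be the empirical measures of $n$ i.i.d.\ samples from each of $P,Q$. For $\delta\in(0,1)$, put $r:=(1+\sqrt{2\log(2/\delta)})/\sqrt n$. With probability at least $1-\delta$,
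\[
a_N\big(\dH(\widehat P,\widehat Q)-r\big)\le\dtv(PW_N,QW_N)\le b_N\big(\dH(\widehat P,\widehat Q)+r\big).
\]
\end{corollary}
Both proofs are in Appendix \ref{app:impl}. Applied to held-out samples from the conditional laws of $Z$, the corollary bounds $\sup_h\DP$, $\sup_h\Sep_y$ and $\sup_h\Adv_s$. The error depends on neither the dimension nor the norm of $Z$.

\section{Conclusion}
A fixed randomization makes the kernel trade-off valid for every downstream predictor, with constants $0.90$ and $1.13$ that are optimal over square kernels. The guarantees for unrestricted predictors concern $\tZ$, since they are false for $Z$. The accuracy they preserve is that of the class $\cH$, which can be well below the Bayes accuracy on $Z$. Our optimality proof uses the quadratic kernel, and we leave open whether a release tailored to the Gaussian kernel can have better dimension-free constants.

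\section{Appendix}
We first collect standard facts and prove a moment inequality. We then prove the results of Section 2 in order.

\subsection{Preliminary: MMD and a Moment Inequality}
For a finite signed measure $\tau$, let $\mu_\tau:=\int k(\cdot,z)\,d\tau(z)\in\Hk$. Then $\int h_k\,d\tau=\langle h_k,\mu_\tau\rangle$ for $h_k\in\Hk$, and \cite{gretton}
\[
\|\mu_\tau\|^2=\iint k\,d\tau\,d\tau,\qquad\gamma_k(P,Q)=\|\mu_{P-Q}\|.
\]
The TVD is half the $L^1$ distance between densities. It is also the largest difference of expectations of a $[0,1]$-valued function. Every $\tau$ of total mass zero is a multiple of some $P-Q$. For a symmetric operator $A$, we write $\|A\|_1$ and $\|A\|_2$ for the trace and Hilbert--Schmidt norms. We also use the Gaussian Poincar\'e inequality: an $l$-Lipschitz function of a standard Gaussian vector has variance at most $l^2$.

The next lemma is a tool, which we prove in full without claiming priority. For $\alpha=1$, its lower bound follows from \cite[Theorem 1]{mrtt}. The Fourier formula in the proof is the one used in \cite{haagerup}. The idea of moving to a contour on which the integrand is real appears in \cite{tang}.

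\begin{lemma}\label{lem:moment}
Let $\xi_j$ be i.i.d.\ gamma variables with shape $\alpha>0$ and scale one. For $\lambda\in\ell^2$, the sum $\Xi:=\sum_j\lambda_j(\xi_j-\alpha)$ satisfies
\[
\sqrt{\frac2\pi}\,\frac{\Gamma(\alpha+1/2)}{\Gamma(\alpha)}\,\|\lambda\|\ \le\ \EE|\Xi|\ \le\ \sqrt{\frac{2\alpha}{\pi}}\,\|\lambda\|.
\]
\end{lemma}
\begin{proof}
Since $\EE\Xi^2=\alpha\|\lambda\|^2$, all three terms are continuous in $\lambda$. Finitely supported sequences with sum zero are dense in $\ell^2$: truncate, then append many equal entries that cancel the sum. We may therefore assume that there are finitely many $\lambda_j$, all nonzero, with $\sum\lambda_j=0$ and $\sum\lambda_j^2=2$.

Let $\eta$ be the probability measure with density $\sum_j|t|\,\mathbf 1\{t\text{ lies between }0\text{ and }\lambda_j\}$. Its support is $[\min\lambda_j,\max\lambda_j]$, and its density there is at least $|t|$. On the upper half-plane, define $L(\zeta):=\sum_j\log(1-\lambda_j/\zeta)$ with principal logarithms. Summing the identities $\int_0^{\lambda_j}t(t-\zeta)^{-1}dt=\lambda_j+\zeta\log(1-\lambda_j/\zeta)$ gives
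\begin{equation}\label{eq:stieltjes}
\zeta L(\zeta)=\int\frac{d\eta(t)}{t-\zeta}.
\end{equation}

{\bf Points where $L$ is real.} Suppose $\zeta=p+iy$ with $y>0$, and $L(\zeta)=s\in\RR$. We claim that
\begin{equation}\label{eq:height}
s>0,\qquad|p|\le1,\qquad(e^s-1)^{-1/2}\le y\le s^{-1/2}.
\end{equation}
The imaginary and real parts of \eqref{eq:stieltjes} give
\begin{equation}\label{eq:parts}
s=\int\frac{d\eta(t)}{|t-\zeta|^2},\qquad sp=\int\frac{(t-p)\,d\eta(t)}{|t-\zeta|^2}.
\end{equation}
Thus $0<s\le y^{-2}$. Also $2p$ is a weighted mean of $t$, so $|p|\le1$. It remains to show that $y^{-2}\le e^s-1$.

Put $v=(t-p)/y$ and $x=-p/y$, and let $\eta'$ be $y^{-2}$ times the image of $\eta$ under $t\mapsto v$. It has mass $y^{-2}$. Its support is an interval $[v_-,v_+]$ containing $x$, on which its density is at least $|v-x|$. By \eqref{eq:parts},
\begin{equation}\label{eq:parts2}
\int\frac{d\eta'}{1+v^2}=s,\qquad\int\frac{(v+x)\,d\eta'}{1+v^2}=0.
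\end{equation}
The second identity shows that $-x\in[v_-,v_+]$ as well. Define the polynomial $q$ and the number $R$ by
\[
q(v):=(v-v_-)(v_+-v)=R-v^2+(v_-+v_+)(v+x).
\]
Then $q\ge0$ on $[-|x|,|x|]$, and $R=q(-x)+x^2\ge0$. Let $q_+:=\max(q,0)$. For $v\ge0$,
\[
q_+(v)|v-x|+q_+(-v)|v+x|\ \ge\ q(v)(v-x)+q(-v)(v+x)=2v(R-v^2).
\]
The inequality holds term by term, because a factor $v\mp x$ can be negative only when $v<|x|$, and then $q(\pm v)\ge0$. Using \eqref{eq:parts2}, the density bound and this inequality, we get
\begin{align*}
(R+1)s-y^{-2}=\int\frac{q\,d\eta'}{1+v^2}
&\ge\int_{\RR}\frac{q_+(v)|v-x|}{1+v^2}\,dv\\
&\ge\int_0^{\sqrt R}\frac{2v(R-v^2)}{1+v^2}\,dv=(R+1)\log(R+1)-R.
\end{align*}
Since $1+u\le e^u$, it follows that $1+y^{-2}\le(R+1)(1+s-\log(R+1))\le e^s$. This proves \eqref{eq:height}.

{\bf The contour.} At infinity, $L(\zeta)=-\zeta^{-2}+O(|\zeta|^{-3})$. Hence $\operatorname{Im}L$ changes sign on a large circle between the angles $\pi/4$ and $3\pi/4$, and $L$ is real somewhere. At any point where $L(\zeta)=s$ is real, differentiating \eqref{eq:stieltjes} gives
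\[
|s+\zeta L'(\zeta)|=\Big|\int\frac{d\eta(t)}{(t-\zeta)^2}\Big|<s.
\]
The inequality is strict because the integrand has nonconstant argument. Thus $L'(\zeta)\ne0$. By \eqref{eq:height}, the preimage under $L$ of a compact subinterval of $(0,\infty)$ is compact. A local inverse of $L$ therefore continues to a smooth curve $\zeta(s)=p(s)+iy(s)$ with $L(\zeta(s))=s$ for all $s>0$. As $s\to0$, we have $\zeta(s)\to\infty$ by \eqref{eq:height}. As $s\to\infty$, we have $\zeta(s)\to0$, because $\operatorname{Re}L(\zeta)\le\sum_j|\lambda_j|/|\zeta|$.

{\bf The integral.} The function $F:=1-e^{-\alpha L}$ is holomorphic on the upper half-plane, bounded near zero, and $O(|\zeta|^{-2})$ at infinity. For $t>0$, we have $e^{-\alpha L(i/t)}=\EE e^{-it\Xi}$. Hence
\[
\EE|\Xi|=\frac2\pi\int_0^\infty\frac{1-\EE\cos t\Xi}{t^2}\,dt=\frac2\pi\operatorname{Im}\int_0^{i\infty}F(\zeta)\,d\zeta.
\]
By Cauchy's theorem, we may replace the imaginary axis by the curve $\zeta(s)$, since the connecting circular arcs near zero and infinity contribute nothing in the limit. Integration by parts gives
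\[
\EE|\Xi|=-\frac2\pi\int_0^\infty(1-e^{-\alpha s})\,y'(s)\,ds=\frac{2\alpha}\pi\int_0^\infty e^{-\alpha s}y(s)\,ds,
\]
where the boundary terms vanish because $y(s)\le s^{-1/2}$. Finally, insert \eqref{eq:height}, recall that $\|\lambda\|=\sqrt2$, and use
\[
\int_0^\infty\frac{e^{-\alpha s}}{\sqrt s}\,ds=\sqrt{\frac\pi\alpha},\qquad
\int_0^\infty\frac{e^{-\alpha s}}{\sqrt{e^s-1}}\,ds=\frac{\sqrt\pi\,\Gamma(\alpha+1/2)}{\Gamma(\alpha+1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}
\begin{proof}
{\bf Comparison of distances.} For a symmetric matrix $A$ with finitely many nonzero entries, let $J(A):=N^{-1}\sum_i(g_i^\top Ag_i-\tr A)$. Then $\|J(A)\|_{L^2(\Lambda)}^2=2\|A\|_2^2/N$. So $J$ extends to a bounded linear map on the symmetric Hilbert--Schmidt operators. Truncating $u\in\ell^2$ and passing to the limit shows that
\[
J(uu^\top)=\frac1N\sum_{i=1}^N\langle g_i,u\rangle^2-\|u\|^2.
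\]
In particular, $w(z,\cdot)=1+J(\psi(z)\psi(z)^\top)$.

For $\tau$ of mass zero, put $w_\tau:=\int w(z,\cdot)\,d\tau(z)$ and $A_\tau:=\int\psi\psi^\top d\tau$, a Bochner integral. Testing against functions in $L^2(\Lambda)$ and applying Fubini's theorem gives $w_\tau=J(A_\tau)$. Moreover,
\[
\|A_\tau\|_2^2=\iint\langle\psi(z),\psi(z')\rangle^2\,d\tau\,d\tau=\|\mu_\tau\|^2/\nu.
\]
Write $A_\tau=\sum_j\lambda_ju_ju_j^\top$ with orthonormal $u_j$. The variables $\xi_j:=\frac12\sum_i\langle g_i,u_j\rangle^2$ are i.i.d.\ gamma with shape $\alpha=N/2$, and $w_\tau=\alpha^{-1}\sum_j\lambda_j(\xi_j-\alpha)$. Lemma \ref{lem:moment} yields
\begin{equation}\label{eq:norms}
a_N\|\mu_\tau\|/\sqrt\nu\ \le\ \|w_\tau\|_{L^1(\Lambda)}\ \le\ b_N\|\mu_\tau\|/\sqrt\nu.
\end{equation}
Taking $\tau=P-Q$ and dividing by two proves \eqref{eq:transfer}.

{\bf The constants.} Log-convexity of $\Gamma$ gives $\Gamma(\alpha+1)^2\le(\alpha+\frac12)\Gamma(\alpha+\frac12)^2$. This is the bound $b_N^2/a_N^2\le1+1/N$. It implies $a_N^2\ge b_N^2/2=2/(\pi N)$, so $\sqrt{1+1/N}\le1+1/(2N)\le1+\pi a_N^2/4$.

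{\bf Item 1.} Let $h=(1+h_k)/2\in\cH$. By \eqref{eq:norms}, the functional $w_\tau\mapsto a_N\int h_k\,d\tau$ is well defined and has norm at most one on a subspace of $L^1(\Lambda)$. By the Hahn--Banach theorem, it is integration against a measurable $\theta$ with $|\theta|\le1$. Set $\tilde h:=(1+\theta)/2$. The choice $\tau=\delta_z-\delta_{z'}$ gives
\[
\EE[\tilde h(\tZ)\mid Z=z]-\EE[\tilde h(\tZ)\mid Z=z']=a_N\big(h(z)-h(z')\big).
\]

{\bf Item 2.} By \eqref{eq:norms}, the functional $\mu_\tau\mapsto b_N^{-1}\int(2\tilde h-1)w_\tau\,d\Lambda$ is well defined and has norm at most $\nu^{-1/2}$ on a subspace of $\Hk$. It is represented by some $h_k$ with $\|h_k\|_{\Hk}\le\nu^{-1/2}$. Set $h:=(1+h_k)/2$, and again take $\tau=\delta_z-\delta_{z'}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
The conditional laws of $\tZ$ are $Z_sW_N$ and $Z_s^yW_N$. The suprema of $\DP$, $\Sep_y$ and $\Adv_s$ are the TVDs between the corresponding pairs of these laws. Theorem \ref{thm:transfer} therefore gives \eqref{eq:main1} and its two analogues. As in \cite{nihuo}, we decompose
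\[
Z_0-Z_1=\sum_yp_{y|0}(Z_0^y-Z_1^y)+(p_{0|0}-p_{0|1})(Z_1^0-Z_1^1).
\]
The embeddings of the two terms on the right have norms $\EO$ and $\Delta\beta$. Hence
\[
|\Delta\beta-\EO|\le\gamma_k(Z_0,Z_1)\le\Delta\beta+\EO.
\]
Together with \eqref{eq:main1}, this proves \eqref{eq:main3}, and \eqref{eq:main2} is the case $\Delta=0$. It also gives $\Delta\beta\le\gamma_k(Z_0,Z_1)+\EO$. Since $\sup_h\Adv_1(h)\le b_N\beta/(2\sqrt\nu)$, we obtain \eqref{eq:main4}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}
\begin{proof}
{\bf Lower and upper bounds.} We work in the Hilbert space of square-integrable $\Hk$-valued random variables. Let $\Pi:=\EE[\,\cdot\mid S]$ and
\[
F:=\frac{\EE[k(\cdot,Z)\mid S,Y]-\EE k(\cdot,Z)}{2\sqrt\nu},\qquad F_1:=\EE[F\mid Y],\qquad F_2:=F-F_1.
\]
Then $F_1\perp F_2$, $\|F_1\|=\mathsf B$, $\|F_2\|=\mathsf E$ and $\|\Pi F\|=\mathsf D$. Expanding in an orthonormal basis of $\Hk$ gives $\sigma\mathsf B\le\|\Pi F_1\|\le\rho\mathsf B$. The upper bound in \eqref{eq:general} follows from the triangle inequality.

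For the lower bound, we may assume $\sigma\mathsf B>0$. Put $r:=\|\Pi F_1\|/\mathsf B\in[\sigma,1]$ and $U:=\Pi F_1/\|\Pi F_1\|$. Since $\langle U,F_1\rangle=r\mathsf B$, the component of $U$ orthogonal to $F_1$ has norm $\sqrt{1-r^2}$. Therefore
\[
\mathsf D\ge\langle\Pi F,U\rangle=\langle F,U\rangle\ge r\mathsf B-\sqrt{1-r^2}\,\mathsf E\ge\sigma\mathsf B-\sqrt{1-\sigma^2}\,\mathsf E.
\]

{\bf Equality.} Let $u(Y)$ attain $\sigma$. As a minimizer of a Rayleigh quotient, it satisfies $\EE[\Pi u\mid Y]=\sigma^2u$. If $\sigma=0$, put $\varphi:=u$. Otherwise, put
\[
v:=\Pi u/\sigma,\qquad v':=(v-\sigma u)/\sqrt{1-\sigma^2},\qquad\varphi:=u-tv'.
\]
Here $\|v\|=\|v'\|=1$, $\EE[v'\mid Y]=0$ and $\Pi v'=\sqrt{1-\sigma^2}\,v$. Choose $z,z'$ with $\dH(\delta_z,\delta_{z'})>0$. For small $\epsilon>0$, let $Z=z$ with conditional probability $\frac12+\epsilon\varphi(S,Y)$, and let $Z=z'$ otherwise. Then $(\mathsf B,\mathsf E,\mathsf D)$ is a positive multiple of $(1,t,\sigma-t\sqrt{1-\sigma^2})$.

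{\bf The release.} Apply \eqref{eq:transfer} to each pair of conditional laws, square, and take expectations. The last inequality of the theorem then follows from \eqref{eq:general}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:optimal}}\label{app:optimal}
We first show that the density of any release is affine in the features. Let $\phi$ be a feature map with $\langle\phi(z),\phi(z')\rangle=k(z,z')/\nu$.

\begin{lemma}\label{lem:affine}
Let $W$ be an $(a,b)$-release, and let $z_0\in T\subset\cZ$. Suppose the vectors $v_z:=\phi(z)-\phi(z_0)$, $z\in T$, span a finite-dimensional space $V$. Then there are a probability measure $\vartheta$ and integrable functions $c$ (real) and $u$ ($V$-valued) such that $W(z,\cdot)$ has $\vartheta$-density $c+\langle u,v_z\rangle$ for each $z\in T$. These densities are simultaneously nonnegative almost everywhere. Moreover, $\int c\,d\vartheta=1$, $\int u\,d\vartheta=0$, and
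\begin{equation}\label{eq:affine}
a\|v\|\le\int|\langle u,v\rangle|\,d\vartheta\le b\|v\|\qquad(v\in V).
\end{equation}
\end{lemma}
\begin{proof}
Choose a basis $v_{z_1},\dots,v_{z_n}$ of $V$. Let $\vartheta$ be the average of $W(z_i,\cdot)$ over $0\le i\le n$, and let $w_i$ be their densities. Set $c:=w_0$, and define $u$ by $\langle u,v_{z_i}\rangle=w_i-w_0$. Then $\int c\,d\vartheta=1$ and $\int u\,d\vartheta=0$.

If $v_z=\sum_it_iv_{z_i}$, the measure $\tau:=\delta_z-\delta_{z_0}-\sum_it_i(\delta_{z_i}-\delta_{z_0})$ has mass zero and $\mu_\tau=0$. Since $b<\infty$, we get $\tau W=0$, which is the density formula. Simultaneous nonnegativity follows by taking a countable dense subset of $\{v_z\}$. For $v=\sum_it_iv_{z_i}$, apply the definition of a release to $\sum_it_i(\delta_{z_i}-\delta_{z_0})$ to obtain \eqref{eq:affine}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
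Apply Lemma \ref{lem:affine} with $z_0=0$ and $T$ the unit ball of $\RR^n\subset\ell^2$, where $n\ge2$. All integrals below are with respect to $\vartheta$.

For the quadratic kernel, $\phi(z)=zz^\top$, and $V$ consists of all symmetric $n\times n$ matrices. Write $M$ for $u$, and let $M':=M+cI$. Nonnegativity gives $c\ge0$ and $M'\succeq0$. We also have $\int M'=I$ and
\begin{equation}\label{eq:trace}
\int\|M\|_1\le\int(\tr M'+nc)=2n.
\end{equation}

{\bf The bound on $a$.} Fix a two-dimensional subspace, and let $m_1\ge m_2\ge0$ be the eigenvalues of the compression of $M'$ to it. Then $\int(m_1+m_2)=2$. Let $(e,e')$ be a uniformly rotated orthonormal basis of this plane, and put $A:=ee^\top-e'e'^\top$. We have $\tr A=0$, $\|A\|_2=\sqrt2$ and $\EE|\tr MA|=\frac2\pi(m_1-m_2)$. Averaging \eqref{eq:affine} gives
\begin{equation}\label{eq:plane}
a\le\frac{2\sqrt2}{\pi}\Big(1-\int m_2\Big)\le\frac{2\sqrt2}\pi.
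\end{equation}

{\bf Two Gaussian tests.} Let $g,g'$ be independent standard Gaussian vectors in $\RR^n$. Set $I_1:=\int\EE\|Mg\|$ and $I_2:=\int\|M\|_2$, so that $I_1\le I_2$.

First take $A=(gg'^\top+g'g^\top)/2$. Then $\EE|\tr MA|=\sqrt{2/\pi}\,\EE\|Mg\|$ and $\EE\|A\|_2\ge(\EE\|g\|)^2/\sqrt2\ge(n-1)/\sqrt2$. Next take $A$ to be the symmetric part of a matrix with i.i.d.\ standard normal entries. Then $\EE|\tr MA|=\sqrt{2/\pi}\,\|M\|_2$ and $\EE\|A\|_2\le\sqrt{n(n+1)/2}$. Averaging \eqref{eq:affine} in the two cases yields
\begin{equation}\label{eq:tests}
\frac{\sqrt\pi}2\,a(n-1)\le I_1\le I_2\le\frac{\sqrt\pi}2\,b(n+1).
\end{equation}

{\bf The extreme case.} Suppose $a=2\sqrt2/\pi$. By \eqref{eq:plane}, for each plane we have $m_2=0$ almost everywhere. Using a countable dense family of planes and continuity, we find that $M'$ has rank at most one almost everywhere. Thus $\|M\|_2\ge\tr M'-c\sqrt n$, and $I_2\ge n-\sqrt n$. Letting $n\to\infty$ in \eqref{eq:tests} gives $b\ge2/\sqrt\pi$.

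{\bf The bound on $b/a$.} Consider a symmetric matrix $M$ with $\|M\|_2=1$ and eigenvalues $\lambda_i$, and put $Q:=\|Mg\|^2$. Then
\[
\EE Q=1,\qquad\operatorname{Var}Q=2\sum\lambda_i^4,\qquad\EE(Q-1)^3=8\sum\lambda_i^6\le4\operatorname{Var}Q.
\]
By Cauchy--Schwarz and $(\sqrt Q+1)^2\le2(Q-1)+4$,
\[
(\operatorname{Var}Q)^2\le\EE(\sqrt Q-1)^2\cdot\EE\big[(\sqrt Q+1)^2(Q-1)^2\big]\le2(1-\EE\sqrt Q)\cdot12\operatorname{Var}Q.
\]
Hence $1-\EE\sqrt Q\ge\sum\lambda_i^4/12\ge1/(12\|M\|_1^2)$, where the last step is H\"older's inequality. By homogeneity, every symmetric $M$ satisfies
\[
\|M\|_2-\EE\|Mg\|\ge\frac{\|M\|_2^3}{12\|M\|_1^2},
\]
with $0/0:=0$. Integrating, and using H\"older's inequality and \eqref{eq:trace}, we get $I_2-I_1\ge I_2^3/(48n^2)$. Insert \eqref{eq:tests}, divide by $n$, and let $n\to\infty$. The result is $b-a\ge\pi a^3/192$.

{\bf The linear kernel.} Here $V=\RR^n$, and nonnegativity gives $\|u\|\le c$. Averaging \eqref{eq:affine} over unit vectors $v$ gives $a\le n^{-1/2}\int\|u\|\le n^{-1/2}$ for every $n$. This contradicts $a>0$.
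\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
\begin{proof}
Take $\phi$ with values in $\ell^2$, and realize $G(z)=\langle g,\phi(z)\rangle$ with a standard Gaussian sequence $g$. Since $k$ is nonconstant, $\mathcal G_k>0$.

{\bf Sufficiency.} Let $\mathcal G_k<\infty$. Choose a countable set $T$ with $\phi(T)$ dense in $\phi(\cZ)$, and put $G_*:=\inf_{z\in T}G(z)$. Symmetry, monotone convergence and density give $\EE G_*=-\mathcal G_k$. For each $z$, density also gives $G(z)\ge G_*$ almost surely. Thus $(G(z)-G_*)_+/\mathcal G_k$ is a probability density with respect to the law of $g$, and it defines a Markov kernel $W$. The density of $(P-Q)W$ is $\int G\,d(P-Q)/\mathcal G_k$. This is a centered normal variable with standard deviation $\gamma_k(P,Q)/(\sqrt\nu\,\mathcal G_k)$. Hence $\dtv(PW,QW)=\sqrt{2/\pi}\,\dH(P,Q)/\mathcal G_k$.

{\bf Necessity.} We use injectivity of the cosine transform \cite[Section 3.5]{schneider}: an even finite measure $\varrho$ on a Euclidean unit sphere is determined by the function $v\mapsto\int|\langle e,v\rangle|\,d\varrho(e)$.

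Apply Lemma \ref{lem:affine} to an $(a,a)$-release and a finite set $T$. For a standard Gaussian vector $g$ in $V$, we have
\[
\int|\langle u,v\rangle|\,d\vartheta=a\|v\|=a\sqrt{\pi/2}\,\EE|\langle g,v\rangle|\qquad(v\in V).
\]
Apply injectivity to the symmetrized laws of $u/\|u\|$ and $g/\|g\|$, weighted by $\|u\|$ and $a\sqrt{\pi/2}\,\|g\|$. It follows that $\int F(u)\,d\vartheta=a\sqrt{\pi/2}\,\EE F(g)$ for every continuous even $F$ that is positively homogeneous of degree one.

Take $F(u):=\min\{H(u),H(-u)\}$, where $H(u):=\max_{z\in T}\langle u,v_z\rangle$. Nonnegativity of the densities gives $F(u)\le H(-u)\le c$, so $\int F(u)\,d\vartheta\le1$. Since $H$ is $2$-Lipschitz, the Poincar\'e inequality gives
\[
\EE F(g)=\EE H(g)-\tfrac12\EE|H(g)-H(-g)|\ge\EE\max_{z\in T}G(z)-2.
\]
Taking the supremum over $T$ proves $a(\mathcal G_k-2)\le\sqrt{2/\pi}$. In particular, $\mathcal G_k<\infty$.
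\end{proof}

\subsection{Proofs of Proposition \ref{prop:features} and Corollary \ref{cor:cert}}\label{app:impl}
\begin{proof}[Proof of Proposition \ref{prop:features}]
The first claim holds because $\|\psi_m(z)\|=1$. Let $\tau:=P-Q$, $\gamma:=\gamma_k(P,Q)$ and
\[
K(\omega,\omega'):=\iint\cos\langle\omega,z-z'\rangle\cos\langle\omega',z-z'\rangle\,d\tau(z)\,d\tau(z').
\]
This is the squared MMD of a kernel bounded by one, so $0\le K\le4$. Also $\EE K(\omega_1,\omega_2)=\gamma^2$ and $\gamma_{k_m}^2(P,Q)=m^{-2}\sum_{i,j}K(\omega_i,\omega_j)$.

Let $U$ be the average of $K(\omega_i,\omega_j)$ over $i\ne j$. Then $|\gamma_{k_m}^2-U|\le4/m$, so $|\gamma_{k_m}-\sqrt U|\le2/\sqrt m$. A U-statistic of order two has variance at most $2/m$ times that of its kernel \cite{hoeffding}. Hence $\operatorname{Var}U\le8\gamma^2/m$. If $\gamma>0$, this gives $\EE(\sqrt U-\gamma)^2\le\operatorname{Var}(U)/\gamma^2\le8/m$. If $\gamma=0$, then $U=0$ almost surely. The claim follows from $(2+\sqrt8)^2<24$.
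\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cert}]
We use the standard argument of \cite{gretton}. A variance computation gives $\EE\|\mu_{\widehat P-P}\|\le\sqrt{\nu/n}$. Changing one sample changes this norm by at most $2\sqrt\nu/n$. By McDiarmid's inequality, it exceeds its mean by $t$ with probability at most $e^{-nt^2/(2\nu)}$. Thus $\|\mu_{\widehat P-P}\|\le\sqrt\nu\,r$ with probability at least $1-\delta/2$, and the same holds for $Q$. On the intersection of these events, $|\dH(\widehat P,\widehat Q)-\dH(P,Q)|\le r$. Now apply \eqref{eq:transfer}.
\end{proof}

\end{document}
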